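# LIMITS OF MULTIPLIER RULES FOR EQUALITY CONSTRAINTS WITH CONVEX DIRECTIONAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a multiobjective program in $\mathbb R^n$ whose functions have convex Hadamard derivatives at a point, with $r+s<n$ continuous equality constraints, $r$ of which are required to be Fréchet differentiable there. We determine when the strongest necessary optimality condition depending only on these derivatives is *elementary*, that is, expressible by a finite formula of first-order logic in subgradients, multipliers and directions. This happens if and only if $s\le1$, or $s=2$ and $n=r+3$. For Fréchet differentiable objectives and inequality constraints it happens if and only if $s\le2$. The weakest condition on the derivatives that makes the contingent cone equal to the linearized cone is elementary if and only if $s\le2$. When $n$ is part of the input, testing the strongest necessary condition is PSPACE-complete for one linear objective and $n-1$ equality constraints whose subdifferentials are rational segments.

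**Key words:** multiplier rules, contingent cone, Dini subdifferential, definability, computational complexity.

**MSC:** 90C29, 90C46, 03C64, 68Q17

**RESUMEN**

Se considera un programa multiobjetivo en $\mathbb R^n$ con derivadas de Hadamard convexas en un punto y con $r+s<n$ restricciones de igualdad continuas, de las cuales se exige que $r$ sean diferenciables Fréchet en él. La condición necesaria de optimalidad más fuerte que depende sólo de estas derivadas se expresa mediante una fórmula de la lógica de primer orden si y sólo si $s\le1$, o bien $s=2$ y $n=r+3$. Si los objetivos y las desigualdades son diferenciables Fréchet, el criterio es $s\le2$. Este último criterio vale también para la condición más débil sobre las derivadas que garantiza la igualdad de los conos contingente y linealizado. Con $n$ variable, comprobar dicha condición necesaria es PSPACE-completo para un objetivo lineal y $n-1$ igualdades cuyos subdiferenciales son segmentos racionales.

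## 1. INTRODUCTION

Since the work of Halkin (1974) it has been known that the multiplier rule needs differentiability only at the optimal point, provided that the equality constraints are continuous nearby. Di (1996) and Ye (2001) developed this observation. Novo and Jiménez (2004) allow the objectives and the inequality constraints to have merely convex directional derivatives, and obtain a formula for the contingent cone and a multiplier rule in terms of Dini subdifferentials. Their equality constraints remain Fréchet differentiable. We ask how far their theorems can be extended when the equality constraints are treated like the other functions.

Necessary conditions for such problems are known from quasidifferential calculus; see Polyakova (1986), Shapiro (1986) and Dolgopolik (2020). The rule of Novo and Jiménez, however, has a further property: it is *exact*. Whenever it holds, some problem with the same derivatives has a minimum at the point (Remark 3.7). We show that an exact rule of finite form almost never exists once two equality constraints are nonsmooth.

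The closest lower bounds known to us are computational. Tian and So (2025) prove that testing Fréchet and Clarke stationarity of piecewise affine functions is co-NP-complete and NP-complete, respectively. Franek and Krčál (2015) characterize the zeros that survive perturbation by an extension problem for maps into spheres. They prove undecidability for general piecewise linear systems with an odd number, at least three, of equations. Our first obstruction is of another kind: it occurs with two convex equations, where the problem is decidable for rational polyhedral data. We obtain it from a theorem of Benedikt, Dong, Libkin and Wong (1998). The idea of encoding a counting question in the connectivity of a plane set comes from database theory (Grumbach and Su 1997).

Section 2 contains the definitions and the quoted results, and Section 3 the theorems and their proofs.

Suppose that there are $r$ Fréchet differentiable equality constraints and $s$ further ones with convex Hadamard derivative, all continuous near the point, with $r+s<n$. The objectives and inequality constraints also have convex Hadamard derivatives. Among the conditions that depend only on the derivatives at the point, we prove the following.

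1. The weakest constraint qualification for the contingent cone formula is elementary if and only if $s\le2$ (Theorem 3.3).

2. The strongest necessary optimality condition is elementary if and only if $s\le1$, or $s=2$ and $n=r+3$. For Fréchet differentiable objectives and inequality constraints, it is elementary if and only if $s\le2$ (Theorem 3.4).

3. For one linear objective, no inequalities and $n-1$ equations whose derivatives are maxima of two rational linear forms, testing that condition is PSPACE-complete (Theorem 3.8).

The negative parts of 1 and 2 use no complexity assumption. They appear already for polyhedral derivatives in $\mathbb R^4$, and they allow any finite number of alternating quantifiers.

## 2. NOTATIONS AND PRELIMINARIES

Fix integers $n,p\ge1$ and $m,r,s\ge0$ with $r+s<n$. We consider

$$\text{(MP)}\quad \operatorname{Min}\{f(x):x\in S\},\qquad S=\{x\in\mathbb R^n: g(x)\le0,\ h(x)=0,\ \ell(x)=0\},$$

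where $f,g,h,\ell$ take values in $\mathbb R^p,\mathbb R^m,\mathbb R^s,\mathbb R^r$. The point under study is the origin. Inactive constraints are omitted, and all the functions vanish at $0$.

The origin is a *local weak Pareto minimum* if no $x\in S$ near $0$ satisfies $f_i(x)<0$ for all $i$. The *contingent cone* $T(S,0)$ consists of the limits of sequences $x_k/\lambda_k$ with $x_k\in S$ and $\lambda_k\to0^+$.

A real function $f_i$ with $f_i(0)=0$ is Hadamard differentiable at $0$ with convex derivative exactly when $f_i(x)=F_i(x)+o(|x|)$ for a finite sublinear function $F_i$. Then $f_i(\lambda v)/\lambda\to F_i(v)$ uniformly on compact sets as $\lambda\to0^+$. The derivative $F_i$ is the support function of the Dini subdifferential
$$\partial F_i=\{\xi:\langle\xi,v\rangle\le F_i(v)\ \ \forall v\}.$$

**Definition 2.1.** A *datum* $D=(F,G,H,A)$ consists of maps $F,G,H$ from $\mathbb R^n$ to $\mathbb R^p,\mathbb R^m,\mathbb R^s$ with sublinear components, and of a linear map $A:\mathbb R^n\to\mathbb R^r$. It is *polyhedral* if all the subdifferentials are polytopes. A *realization* of $D$ is a problem (MP) in which $h$ and $\ell$ are continuous near $0$ and
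$$(f,g,h,\ell)(x)=(F,G,H,A)(x)+o(|x|).$$

We put $L=\operatorname{Ker}A$. The *linearized cone* is $C=\{v\in L:G(v)\le0,\ H(v)=0\}$. By uniform convergence, $T(S,0)\subset C$ for every realization.

**Definition 2.2.**

(a) $D$ is *stationary* if $0$ is a local weak Pareto minimum of some realization of $D$.

(b) $D$ is *qualified* if $T(S,0)=C$ for every realization of $D$.

A condition on the derivatives is a valid necessary optimality condition exactly when all stationary data satisfy it. Stationarity is therefore the strongest such condition. In the same way, being qualified is the weakest condition on the derivatives that guarantees the contingent cone formula.

**Definition 2.3.** An *elementary sentence* is a finite formula without free variables, built with the logical connectives and with quantifiers over real variables from:

- polynomial inequalities with real coefficients;
- the relations $F_i(v)\le a$, $G_j(v)\le a$, $H_k(v)\le a$ and $Av=u$.

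A property is *elementary* on a class of data if it is equivalent, on that class, to one elementary sentence. The sentence may depend on $n,p,m,r,s$.

The relation $\xi\in\partial F_i$ can be expressed in this language. So can closures, polars, convex hulls (by Carathéodory's theorem), and tangent and normal cones of sets already expressed. Thus the Fritz John rule and the Mangasarian-Fromovitz qualification are elementary, and so are rules of the form "for every choice of subgradients there exist multipliers such that...". Conditions that use more of the functions than their derivatives at $0$, such as the Clarke subdifferential of $h$ itself, are outside the scope of this paper.

We write $\deg(\Psi,\Omega)$ for the Brouwer degree of $\Psi$ on a bounded open set $\Omega$ with respect to $0$, and use its standard properties freely. The other results that we need are collected below.

**Proposition 2.4.**

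(a) (Benedikt, Dong, Libkin and Wong 1998). Consider sentences built with connectives and quantifiers over $\mathbb R$ from real polynomial inequalities and the relation $x\in E$. No such sentence holds, for finite sets $E\subset\mathbb R$, exactly when the cardinality $|E|$ is even.

(b) (Hopf; see Spanier 1966, Chap. 8). Let $d\ge2$. A continuous map from a complex of dimension at most $d-1$ to the sphere $\mathbb S^{d-1}$ is null-homotopic if it induces zero on $H^{d-1}(\,\cdot\,;\mathbb Z)$. In particular, a map of degree zero from the boundary of a $d$-ball to $\mathbb R^d\setminus\{0\}$ extends to the ball without zeros.

(c) (Gopalan, Kolaitis, Maneva and Papadimitriou 2009). Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether they can be joined, through satisfying assignments, by changing one variable at a time.

Part (a) remains true if only sets with $|E|\ge2$ are considered, since "$|E|=0$" and "$|E|=1$" are expressible. Call a family of data $D_E$ *definable* if the graphs of its functions are given by fixed formulas in the language of (a). Substituting these formulas into an elementary sentence yields a sentence about $E$. Hence a property that holds for a definable family $D_E$ exactly when $|E|$ has a given parity is not elementary.

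## 3. EXACT CONDITIONS FOR THE CONTINGENT CONE AND FOR OPTIMALITY

We begin with the degree argument that produces feasible points. A compact set $K\subset L$ will be called *essential* if $K=\psi(\operatorname{cl}\Omega)$, where $\Omega\subset\mathbb R^s$ is bounded and open, $\psi$ is continuous, $H\circ\psi$ has no zero on $\partial\Omega$, and $\deg(H\circ\psi,\Omega)\ne0$. For $s=0$ the essential sets are the points of $L$.

**Lemma 3.1.** Let $A$ have rank $r$.

(i) If all the $F_i$ and $G_j$ are negative on some essential set, then $D$ is not stationary.

(ii) Let $v\ne0$. If every open cone containing $v$ contains an essential set on which all the $G_j$ are negative, then $v\in T(S,0)$ for every realization.

**Proof.**

Let $K=\psi(\operatorname{cl}\Omega)$ be essential, let $K'$ be a compact neighborhood of $K$ in $\mathbb R^n$, and let $R$ be a linear right inverse of $A$. For small $\eta>0$, the map $\tilde\psi(y,u)=\psi(y)+\eta Ru$ sends $\operatorname{cl}\Omega\times[-1,1]^r$ into $K'$. The homotopy
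$$\big(H(\psi(y)+\theta\eta Ru),\ \eta u\big),\qquad 0\le\theta\le1,$$
has no zeros on the boundary. So $(H,A)\circ\tilde\psi$ has nonzero degree.

For any realization, $\lambda^{-1}(h,\ell)(\lambda\tilde\psi)$ converges uniformly to this map as $\lambda\to0^+$. Hence $h$ and $\ell$ have a common zero in $\lambda K'$ for all small $\lambda>0$. Every function whose derivative is negative on $K'$ is negative on $\lambda K'$ for small $\lambda$. Both statements follow by taking $K'$ small enough. ∎

For $s\le2$ the existence of an essential set can be described completely. When $s=2$ we write
$$M=\max\{H_1,H_2\},\qquad \Gamma=\{v\in L:M(v)=0\}.$$
Suppose that $w\in L$ and $M(w)<0$. By sublinearity, $H_1$, $H_2$ and $M$ decrease along every line of direction $w$, at a rate of at least $|M(w)|$. So for $v\in L$ the line $v+\mathbb Rw$ meets $\Gamma$ at exactly one point $\pi(v)$. The map $\pi$ is Lipschitz and positively homogeneous, and it induces a homeomorphism of $L/\mathbb Rw$ onto $\Gamma$. In particular, the components of open subsets of $\Gamma$ are open and path connected.

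Let $V\subset\mathbb R^n$ be an open convex cone with $0\notin V$. We say that $V$ is *crossed* if $A$ has rank $r$ and:

- for $s=0$: $V\cap L\neq\emptyset$;
- for $s=1$: $H_1$ takes positive and negative values on $V\cap L$;
- for $s=2$: $M(w)<0$ for some $w\in L$, and $H_1-H_2$ takes positive and negative values on one connected component of $V\cap\Gamma$.

**Proposition 3.2.** Let $s\le2$. If $V$ is crossed, it contains an essential set. Otherwise there are continuous maps $h=H+o(|x|)$ and $\ell=A+o(|x|)$ with no common zero in $V$.

**Proof.**

If $A$ has rank less than $r$, take $\nu\ne0$ orthogonal to its range. Then $\ell(x)=Ax+|x|^2\nu$ vanishes only at $0$. From now on $A$ has rank $r$ and we take $\ell=A$. The case $s=0$ is then immediate.

Let $s=1$. A segment in $V\cap L$ at whose ends $H_1$ has opposite signs is essential. If there is no such segment, one of the functions $H_1\pm|x|^2$ has no zero in $V\cap L$.

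Let $s=2$. If $M\ge0$ on $L$, take $h_k=H_k+|x|^2$. Otherwise fix $w$ and $\pi$ as above.

Suppose that $V$ is crossed. There is a path $\gamma:[-1,1]\to V\cap\Gamma$ such that $H_1-H_2$ is negative at $\gamma(-1)$ and positive at $\gamma(1)$. Put $\psi(a,b)=\gamma(a)-\eta bw$ on $[-1,1]^2$. For small $\eta>0$ its image lies in $V$, the function $(H_1-H_2)\circ\psi$ has the sign of $a$ for $a=\pm1$, and $M\circ\psi$ has the sign of $b$ for $b=\pm1$. So $(H_1-H_2,M)\circ\psi$ has degree $1$. The map $(a,b)\mapsto(a-b,\max\{a,b\})$ is a homeomorphism of the plane fixing $0$. Therefore $H\circ\psi$ has degree $\pm1$.

Suppose that $V$ is not crossed. On each component of $V\cap\Gamma$ choose a sign such that $\pm(H_1-H_2)\ge0$ there, and put $\omega(v)=\pm\operatorname{dist}(v,\Gamma\setminus V)$ with this sign. Put $\omega=0$ on $\Gamma\setminus V$. Then $\omega$ is continuous and $|\omega(v)|\le|v|$. For $x\in L$ define
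$$h_1(x)=H_1(x)-|x|\max\{-\omega(\pi x),0\},\qquad h_2(x)=H_2(x)-|x|\max\{\omega(\pi x),0\}.$$
Extend the two corrections to $\mathbb R^n$ through the orthogonal projection onto $L$. They are continuous and $O(|x|^2)$.

Let $x\in L$ and $h(x)=0$. If $\omega(\pi x)>0$, then $H_2(\pi x)\le H_1(\pi x)=0$ and $H_1(x)=0$. Strict monotonicity along $w$ gives $x=\pi x$, and then $h_2(x)<0$, a contradiction. The case $\omega(\pi x)<0$ is symmetric. Hence $\omega(\pi x)=0$. This gives $H(x)=0$, so $x=\pi x\notin V$. ∎

Our counterexamples will have four variables, $p=1$, $m=r=0$, and $s_0=2$ or $3$ equations. They are carried to any $n,p,m,r,s$ with $s\ge s_0$ and $n-r-s\ge4-s_0$ by *padding*:

- add $r+s-s_0$ variables, together with the linear equations that set them to zero;
- add variables on which nothing depends, until there are $n$ in all;
- use the single function $F$ for all the $F_i$ and $G_j$.

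Realizations are padded in the same way, so a stationary datum remains stationary. An essential set gives an essential set after multiplication by an arbitrarily small centered cube in the $s-s_0$ new variables that enter $H$. The idle variables may be fixed at any value.

We can now treat the contingent cone.

**Theorem 3.3.** Being qualified is an elementary property if and only if $s\le2$. For $s\ge3$ it is not elementary even on the polyhedral data with $F$ and $G$ linear.

**Proof.**

(a) Let $s\le2$ and $C_0=\{v\in C: v\ne0,\ G_j(v)<0\ \forall j\}$. We claim that $D$ is qualified if and only if

$$C=\{0\}\cup\operatorname{cl}C_0,\ \text{ and every acute open circular cone around a vector of } C_0 \text{ is crossed.}\tag{1}$$

The realization with $g_j=G_j+|x|^2$, $h=H$ and $\ell=A$ has $S\subset\{0\}\cup C_0$. So the first condition is necessary. The second is necessary by Proposition 3.2. Conversely, under (1), Proposition 3.2 and Lemma 3.1(ii), applied to narrow cones, give $C_0\subset T(S,0)$. Since $T(S,0)$ is closed and contains $0$, it equals $C$.

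For $s\le1$, condition (1) is visibly elementary. Let $s=2$ and $v\in C_0$. All the circular cones around $v$ are crossed if and only if $A$ has rank $r$, $M$ takes a negative value on $L$, and $H_1-H_2$ takes both signs in every neighborhood of $v$ in $\Gamma$. The direct implication follows from homogeneity. The converse holds because the component of $V\cap\Gamma$ containing $v$ is a neighborhood of $v$ in $\Gamma$. Thus (1) is again elementary.

(b) Let $E\subset\mathbb R$ be finite with $|E|\ge2$, and let $c\notin E$. Let $3\delta$ be the least distance between two points of $E$. For each $a\in E$, take the points $(\tau,\tau^2)$ with $\tau=a,\ a+\delta,\ a+2\delta$. Give them the colors $1,2,3$ if $a<c$, and $1,3,2$ if $a>c$. Ordered by $\tau$, all these points are the consecutive vertices of a convex polygon.

Let $\varphi_k$ be the support function of the points of color $k$. In the variables $(y,z,t)\in\mathbb R^2\times\mathbb R\times\mathbb R$ put
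$$F=-t,\qquad H_k=\varphi_k(y)-z\quad(k=1,2,3).$$
For $y\ne0$, at most two vertices maximize $\langle\cdot,y\rangle$, so the three numbers $\varphi_k(y)$ are not all equal. Hence $H$, regarded as a map of $(y,z)\in\mathbb R^3$, vanishes only at $0$.

Subtract the third equation from the other two and take $\varphi_3(y)-z$ as a new variable. This shows that the degree of $H$ is, up to sign, the winding number of $y\mapsto(\varphi_1,\varphi_2,\varphi_3)(y)$ in the plane $\mathbb R^3/\mathbb R(1,1,1)$.

That plane is divided into three closed sectors, according to which coordinate is largest. As $y$ goes once around the unit circle, the maximizing vertex goes once around the polygon, and the image stays in the sector of its color. The color sequence $1,2,3,1$ contributes one turn, and $1,3,2,1$ contributes one turn in the opposite sense. The degree is therefore
$$\pm\big(|E\cap(-\infty,c)|-|E\cap(c,\infty)|\big).\tag{2}$$

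If (2) is not zero, small balls in $(y,z)$ with $t$ fixed are essential. By Lemma 3.1(ii) the datum is qualified. This remains true after padding; when $m\ge1$, use that $C$ is the closure of its part with $t>0$.

If (2) is zero, Proposition 2.4(b) gives a continuous map $\Psi:\mathbb R^3\to\mathbb R^3\setminus\{0\}$ that equals $H$ outside the unit ball. Put
$$h(y,z,t)=t^2\,\Psi\big((y,z)/t^2\big)\quad(t\ne0),\qquad h(y,z,0)=H(y,z).$$
Then $h$ is continuous and $h-H=O(t^2)$. All its zeros have $t=0$, whereas $C$ contains the positive $t$-axis. So the datum is not qualified, before or after padding.

The family is definable from $E$ and $c$. Moreover, $|E|$ is even exactly when the datum fails to be qualified for some $c\notin E$. An elementary sentence for being qualified would thus contradict Proposition 2.4(a). ∎

For optimality conditions the obstruction appears with one equation fewer.

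**Theorem 3.4.**

(i) Stationarity is elementary on the class of all data if and only if $s\le1$, or $s=2$ and $n=r+3$.

(ii) Stationarity is elementary on the class of data with $F$ and $G$ linear if and only if $s\le2$.

In both parts, the negative statement holds already on the polyhedral data of the class.

The proof needs two lemmas. The first constructs a maze from a finite set $E=\{a_0<\dots<a_N\}$ with $N\ge1$. Put
$$c_{4i+l}=a_i+\tfrac l4(a_{i+1}-a_i)\quad(0\le i<N,\ 0\le l\le4),\qquad c_{-1}=a_0-1,\quad c_{4N+1}=a_N+1.$$
Let $\Sigma$ be the set of *sites* $\sigma_{ij}=(c_i,c_j)$, where $-1\le i,j\le4N+1$. A site is *free* if $0\le i,j\le4N$ and at least one of the following holds:

1. $i\le j$, and $i+j\equiv0$ or $1\pmod4$;
2. $i\ge j$, and $j\equiv2\pmod 4$;
3. $i=4N$.

Let $W$ be the set of the remaining sites. The sites $P=\sigma_{0,4N}$ and $Q=\sigma_{4N,0}$ are free.

The *cell* of a site is the set of points of the plane for which it is a nearest site. Cells are products of closed intervals. Two cells meet exactly when their indices differ by at most one in each coordinate. Let $X$ be the union of the free cells, which is compact. Let $Y\subset X$ be the open set of points that lie in no cell of a site of $W$.

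**Lemma 3.5.** If $N$ is odd, then $P$ and $Q$ are joined by a path in $Y$. If $N$ is even, they lie in different components of $X$.

**Proof.**

Let $N$ be odd. Follow the staircase of indices
$$(0,4N),\ (1,4N),\ (1,4N-1),\ \dots,\ (2N,2N+1),\ (2N,2N),$$
whose sites are of type 1. Continue along the row $j=2N$ to $(4N,2N)$. These sites are of type 2, since $2N\equiv2\pmod4$. Then follow the column $i=4N$ to $(4N,0)$. The segment between two consecutive sites meets only their two cells, so the path lies in $Y$.

Let $N$ be even. Consider the sites of type 1 with $i+j\in\{4N,4N+1\}$. This set contains $P$ but not $Q$, and its members satisfy $i\le2N\le j$. Suppose that the cell of a free site $\sigma_{i'j'}$ meets the cell of a member. Then
$$i'\le2N+1,\qquad j'\ge2N-1,\qquad 4N-2\le i'+j'\le4N+3.$$
Type 3 is impossible. Type 2 would give $|j'-2N|\le1$ and $j'\equiv2\pmod 4$, which is impossible because $2N\equiv0\pmod 4$. So $\sigma_{i'j'}$ is of type 1, and the bounds on $i'+j'$ show that it is itself a member. The cells of the members therefore form a closed and open subset of $X$. ∎

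The second lemma turns a connectivity question into a square system of equations. Let $d\ge2$, and let $\rho\ge0$ be a continuous function on $\mathbb R^d$ whose zero set $X$ is compact and contains two distinct points $P,Q$. Choose affine coordinates $u=u(y)$ in which $P=(-1,0,\dots,0)$ and $Q=(1,0,\dots,0)$. Put
$$b(y)=(|u_1|-1,u_2,\dots,u_d),\qquad \Phi_k=\max\{-\rho,\min\{\rho,b_k\}\}\quad(1\le k\le d).\tag{3}$$

Consider a datum in the variables $(y,z,t)\in\mathbb R^d\times\mathbb R^q\times\mathbb R$, with $p=1$, $m=r=0$, $s=d+q$ and $F=-t$. We say that it *represents* $\Phi$ if, after an invertible linear transformation of the equations,
$$H(y,z,1)=(\Psi(y,z),\zeta(y,z)),$$
where $(y,z)\mapsto(y,\zeta(y,z))$ is a homeomorphism of $\mathbb R^{d+q}$, and $\Psi(y,z)=\Phi(y)$ whenever $\zeta(y,z)=0$.

**Lemma 3.6.** Let $D$ represent $\Phi$.

(i) If $P$ and $Q$ lie in different components of $X$, there is an essential set in $\{t=1\}$. Hence $D$ is not stationary.

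(ii) If $P$ and $Q$ are joined by a path in $\operatorname{int}X$, then $D$ is stationary.

**Proof.**

The only zeros of $b$ are $P$ and $Q$, and their local degrees are $1$ and $-1$ in some order. On $X$ we have $\Phi=0$. Outside $X$, each $\Phi_k$ has the sign of $b_k$, so $\langle\Phi,b\rangle>0$.

(i) Since $X$ is compact, there is a bounded open set $\Omega$ with $P\in\Omega$, $Q\notin\Omega$ and $\partial\Omega\cap X=\emptyset$. Then $\deg(\Phi,\Omega)=\deg(b,\Omega)=\pm1$. Write $\Psi$ in the coordinates $(y,\zeta)$. The homotopy $(\Psi(y,\theta\zeta),\zeta)$, $0\le\theta\le1$, shows that $(\Psi,\zeta)$ has degree $\pm1$ on $\Omega\times(-1,1)^q$. Now apply Lemma 3.1(i).

(ii) A thin neighborhood of a simple polygonal arc from $P$ to $Q$ gives a closed topological ball in $\operatorname{int}X$ with both points in its interior. The degree of $b$ on this ball is zero. By Proposition 2.4(b), we can change $b$ inside the ball so that it has no zeros in $\mathbb R^d$. Let $\nu$ be the resulting map, normalized to length one.

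For every $\varepsilon>0$, the map $\Phi+\varepsilon\nu$ has no zeros. Indeed, it equals $\varepsilon\nu$ on $X$, and its scalar product with $\nu$ is positive elsewhere. In the transformed equations put
$$h=H+\big(t^2\nu(y/t),\,0\big)\quad(t>0),\qquad h=H\quad(t\le0).$$
This map is continuous, and $h-H=O(t^2)$. By homogeneity, a zero with $t>0$ would give $\Phi(y/t)+t\nu(y/t)=0$, which is impossible. So $f=-t$ is nonnegative on the feasible set. ∎

**Proof of Theorem 3.4.**

*Step 1: the positive statements.* Let $s\le2$ and
$$V=\{v:F_i(v)<0\ \forall i,\ G_j(v)<0\ \forall j\}.$$
Then

$$D\text{ is stationary if and only if }V\text{ is not crossed.}\tag{4}$$

If $V$ is crossed, apply Proposition 3.2 and Lemma 3.1(i). If it is not, take $h,\ell$ from Proposition 3.2, together with $f=F$ and $g_j=G_j+|x|^2$. A feasible point with $f<0$ would lie in $V$, so there is none.

For $s\le1$ the criterion (4) is elementary. For $s=2$ and an integer $\kappa$, consider the following elementary condition.

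> $A$ has rank $r$, and there are $w,v_0,\dots,v_\kappa\in L$ with $M(w)<0$ such that $\pi$ maps every segment $[v_{i-1},v_i]$ into $V$, and $(H_1-H_2)(\pi v_0)<0<(H_1-H_2)(\pi v_\kappa)$.

It implies that $V$ is crossed. We prove the converse, with a fixed $\kappa$, in the two required cases. So let $V$ be crossed.

If $n=r+3$, then $L/\mathbb Rw$ is a plane, and $V\cap\Gamma$ corresponds to an open cone in it that omits the origin. A component of this cone is a sector or the punctured plane. Any two of its points are joined inside it by two segments, so $\kappa=2$ suffices.

Now let $F$ and $G$ be linear, and put $U=V\cap L$. Replacing $w$ by $v+\varepsilon w$, with $v\in V\cap\Gamma$ and $\varepsilon>0$ small, we may assume that $w\in U$. Put $U^+=\{v\in U:M(v)>0\}$. Then $\pi(U^+)\subset V$, because $\pi$ adds a positive multiple of $w$ to the points of $U^+$. A path in $V\cap\Gamma$, translated by $-\eta w$ with $\eta>0$ small, lies in $U^+$ and has the same image under $\pi$. It is therefore enough to join any two points of a component of $U^+$ by a bounded number of segments in $U^+$.

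The polyhedral cone $\operatorname{cl}U$ is generated by at most $\kappa_0$ vectors, where $\kappa_0$ depends only on $n,p,m$. For each generator $a$ let
$$U_a=\{v\in U:\ \exists\,\xi\in\partial M\ \text{ with }\ \langle\xi,v\rangle>0\ \text{ and }\ \langle\xi,a\rangle>0\}.$$
These sets are open in $L$, and their union is $U^+$. Any two points of $U_a$ are joined in $U_a$ by two segments through $a+\varepsilon w$, for small $\varepsilon>0$. Two points of a component of $U^+$ are linked by a chain of distinct sets $U_a$, each meeting the next. Thus $\kappa=2\kappa_0$ suffices.

*Step 2: two equations in $\mathbb R^4$.* Take the maze of Lemma 3.5. For nonempty $\Sigma'\subset\Sigma$ define the polyhedral sublinear function
$$\varphi_{\Sigma'}(y,t)=\max_{\sigma\in\Sigma'}\big(2\langle\sigma,y\rangle-|\sigma|^2t\big).$$
It satisfies $\varphi_{\Sigma'}(y,1)=|y|^2-\operatorname{dist}(y,\Sigma')^2$.

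The statement "$x=c_i$ for some $0\le i\le 4N$ with $i\equiv l\pmod4$" can be expressed using consecutive elements of $E$. Also, $i\le j$ means $c_i\le c_j$. Hence $\Sigma$, $W$, $P$, $Q$ and all the functions below are definable from $E$.

In the variables $(y,z,t)\in\mathbb R^2\times\mathbb R\times\mathbb R$ put
$$F=\max\{\varphi_W-z,\,-t\},\qquad H_1=\varphi_{\Sigma\setminus\{P\}}-z,\qquad H_2=\varphi_{\Sigma\setminus\{Q\}}-z.$$
Here $M=\varphi_\Sigma-z$, and $V\cap\Gamma$ is the graph of $\varphi_\Sigma$ over $\{(y,t):t>0,\ y/t\in Y\}$. On this graph, $H_1-H_2$ is negative exactly when $y/t$ is interior to the cell of $P$. It is positive exactly when $y/t$ is interior to the cell of $Q$.

By Lemma 3.5, $V$ is crossed exactly when $N$ is odd. Thus $V$ contains an essential set for $N$ odd, and the datum is stationary for $N$ even. Both facts survive padding. By Lemma 3.1(i) and Proposition 2.4(a), stationarity is not elementary when $s\ge2$ and $n\ge r+s+2$.

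*Step 3: three equations in $\mathbb R^4$, with a linear objective.* Let $\alpha=\varphi_\Sigma$ and $\beta=\varphi_{\Sigma\setminus W}$. The function $\rho(y)=(\alpha-\beta)(y,1)$ is nonnegative, and its zero set is the maze $X$. Define $b$ and $\Phi$ by (3), with $u=(2y-P-Q)/(Q-P)$ in complex notation.

Let $\hat u$ be the linear map of $(y,t)$ that equals $u$ for $t=1$. Put $\hat b=(|\hat u_1|-t,\ \hat u_2)$ and
$$\lambda_k=\max\{\hat b_k+\alpha,\ \beta\},\qquad \mu_k=\max\{\hat b_k+\beta,\ \alpha\}\qquad(k=1,2).$$
These functions are polyhedral, sublinear and definable from $E$. Checking the three cases $b_k\ge\rho$, $|b_k|\le\rho$ and $b_k\le-\rho$ gives $(\lambda_k-\mu_k)(y,1)=\Phi_k(y)$. Take
$$F=-t,\qquad H_1=\lambda_1+\mu_2-z,\qquad H_2=\mu_1+\lambda_2-z,\qquad H_3=\mu_1+\mu_2-z.$$
This datum represents $\Phi$, with $\Psi=(H_1-H_3,H_2-H_3)$ and $\zeta=H_3$ at $t=1$.

By Lemmas 3.5 and 3.6, it is stationary for $N$ odd and has an essential set in $\{t=1\}$ for $N$ even. After padding, stationarity is not elementary for any $s\ge3$ and $n\ge r+s+1$, even with $F$ and $G$ linear. This proves (ii) and, with Step 2, covers all the remaining cases of (i). ∎

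**Remark 3.7.** Let $A$ have rank $r$. For $s=0$, criterion (4) says that $V\cap L=\emptyset$. By the alternative theorem in Novo and Jiménez (2004, Proposition 2.6), this is equivalent to the Fritz John rule of their Theorem 3.10:
$$0\in\sum_i\lambda_i\,\partial F_i+\sum_j\mu_j\,\partial G_j+A^{T}\nu,\qquad(\lambda,\mu)\ge0,\quad(\lambda,\mu)\ne0.$$
So that rule is exact.

For $s=1$, the same alternative theorem turns (4) into an exact rule with two branches. Either the Fritz John rule holds with $H_1$ added as an inequality constraint, or, for every $\xi\in\partial H_1$, it holds with $-\langle\xi,\cdot\rangle$ added as an inequality constraint.

In the negative cases of Theorem 3.4 there is not even a best elementary rule. Indeed, every elementary necessary condition is then satisfied by some polyhedral datum $D_0$ that is not stationary. Adding the elementary requirement $D\ne D_0$ gives a strictly stronger necessary condition.

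Finally we let the dimension vary. For $s=0$ and subdifferentials given by their rational vertices, stationarity is tested by linear programming. With nonsmooth equations we have the following result.

**Theorem 3.8.** The following problem is PSPACE-complete. Given $n\ge3$ and $\xi_k,\xi_k'\in\mathbb Q^n$ for $1\le k\le n-1$, decide whether the datum
$$F(v)=-v_n,\qquad H_k(v)=\max\{\langle\xi_k,v\rangle,\langle\xi'_k,v\rangle\}\qquad(p=1,\ m=r=0,\ s=n-1)$$
is stationary.

**Proof.**

(a) *Hardness.* Take a 3-CNF formula in $d\ge2$ variables, with no clause containing a variable together with its negation. Regard assignments as points of $\{-1,1\}^d$ and literals as the functions $\pm y_i$. Let $P\ne Q$ be satisfying assignments. Put
$$\rho(y)=\max\Big\{0,\ \ |y|_\infty-2,\ \ \max_{\text{clauses}}\ \min_{\text{literals }l\text{ of the clause}}\big(\tfrac12-l(y)\big)\Big\}.$$
Its zero set $X$ consists of the points of $[-2,2]^d$ at which every clause has a literal of value at least $1/2$.

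If two satisfying assignments differ in one variable, every clause has a true literal in some other variable. The edge joining them therefore lies in $\operatorname{int}X$.

Conversely, let $O_a$ be the closed orthant containing the assignment $a$. If $O_a$ meets $X$, then $a$ is satisfying. If $y\in X\cap O_a\cap O_{a'}$, then $y$ lies in the orthant of every assignment that agrees with $a$ and $a'$ wherever these two agree. So $a$ and $a'$ can be joined through satisfying assignments. It follows that the unions of the sets $X\cap O_a$, taken over the classes of mutually joinable assignments, are disjoint closed sets covering $X$.

Thus Lemma 3.6(ii) applies if $P$ and $Q$ can be joined, and Lemma 3.6(i) applies otherwise. It remains to represent the map $\Phi$ of (3).

Choose the coordinates $u$ rational and of polynomial size. Then $\Phi$ is computed by a sequence, of polynomial size, of rational affine operations and maxima of two numbers. Introduce a variable $z_j$ for the $j$-th maximum. Its arguments $a_j,a_j'$ are affine functions of $y,z_1,\dots,z_{j-1}$. Impose the equation
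$$\zeta_j:=\max\{a_j-z_j,\ a_j'-z_j\}=0.$$
Let $\Psi$ consist of the $d$ outputs, which are affine in $(y,z)$. By its triangular form, $(y,z)\mapsto(y,\zeta)$ is a homeomorphism, and $\Psi=\Phi$ where $\zeta=0$.

Multiplying all constant terms by $t$ gives a datum of the required form that represents $\Phi$. It is stationary exactly when $P$ and $Q$ can be joined. Hardness follows from Proposition 2.4(c).

(b) *A degree criterion.* Now take any datum as in the statement. Put $d=n-1$, $\Psi(y)=H(y,1)$ and $Z=\Psi^{-1}(0)\subset\mathbb R^d$. The set $Z$ is a finite union of closed polyhedra. The *index* of a bounded component of $Z$ is the degree of $\Psi$ on a small neighborhood of that component.

We claim that the datum is stationary if and only if all the indices vanish. This adapts the degree criterion for robust zeros of square systems (Franek, Ratschan and Zgliczynski 2016).

A nonzero index excludes stationarity by Lemma 3.1(i). Suppose that all the indices vanish. By Alexander duality,
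$$H^{d-1}(\mathbb R^d\setminus Z;\mathbb Z)\cong H^d(\mathbb R^d,\mathbb R^d\setminus Z;\mathbb Z)$$
is the free abelian group on the bounded components of $Z$. The coordinates of the class induced by $\Psi/|\Psi|$ are the indices, so this class is zero. An open subset of $\mathbb R^d$ has the homotopy type of a complex of dimension at most $d-1$. By Proposition 2.4(b), there is a homotopy $\nu_\theta:\mathbb R^d\setminus Z\to\mathbb S^{d-1}$ from a constant $\nu_0$ to $\nu_1=\Psi/|\Psi|$.

For $\varepsilon>0$, let $\theta(y,\varepsilon)$ be the point of $[0,1]$ nearest to $2|\Psi(y)|/\varepsilon-1$, and put
$$\Psi_\varepsilon(y)=\max\{|\Psi(y)|,\varepsilon\}\ \nu_{\theta(y,\varepsilon)}(y),$$
with the value $\varepsilon\nu_0$ on $Z$. This map is continuous in $(y,\varepsilon)$, has no zeros, and satisfies $|\Psi_\varepsilon-\Psi|\le2\varepsilon$.

Take $h(y,t)=t\,\Psi_t(y/t)$ for $t>0$, and $h=H$ for $t\le0$. Then $h$ is continuous, $|h-H|\le2t^2$, and no zero of $h$ has $t>0$. This proves the claim.

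(c) *Membership in PSPACE.* Let $\alpha$ range over the choices of one affine piece of each $\Psi_k$, identical pieces being counted once. Let $\Psi_\alpha$ be the resulting affine map, $C_\alpha$ the polyhedron where $\Psi=\Psi_\alpha$, and $Z_\alpha=Z\cap C_\alpha$.

The components of $Z$ correspond to those of the intersection graph of the nonempty polyhedra $Z_\alpha$. The vertices of this graph have at most $d$ bits. Nonemptiness, adjacency and boundedness are decided by linear programming. By the theorem of Savitch (1970), reachability in the graph is decided in polynomial space. Hence so is the boundedness of a component.

To compute an index, put $e(\varepsilon)=(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$. The images under $\Psi$ of the sets $C_\alpha$ with $\Psi_\alpha$ singular, and of the sets where two distinct pieces tie, lie in finitely many affine hyperplanes. For small $\varepsilon>0$, the point $e(\varepsilon)$ avoids them. The index of a bounded component is therefore the sum of the signs of the Jacobian determinants of $\Psi_\alpha$, over those $\alpha$ in the component for which $\Psi_\alpha$ is invertible and
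$$\Psi_\alpha^{-1}(e(\varepsilon))\in C_\alpha\quad\text{for all small }\varepsilon>0.$$
The last condition is read off from the lowest nonzero coefficients of polynomials in $\varepsilon$ that are computable in polynomial time. The sum is accumulated in a counter of $O(d)$ bits. So the criterion of (b) can be tested in polynomial space. ∎

Consequently, unless the polynomial hierarchy equals PSPACE, no condition that can be tested within that hierarchy is exact for the problems of Theorem 3.8.
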